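\documentclass[smallextended]{svjour3}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\title{A short proof of $R$-linear convergence of gradient methods with Property B}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof of $R$-linear convergence under Property B}
\institute{}

\maketitle

\begin{abstract}
Li and Huang proved that, on a strictly convex quadratic, every gradient method whose stepsizes have their Property B converges $R$-linearly at the rate $1-\lambda_1/M_1$, with an explicit constant for each component of the gradient. Here $\lambda_1$ is the least eigenvalue of the Hessian and $1/M_1$ is a lower bound on the stepsizes. We prove this theorem, constants included, by a single induction of a few lines. Once its denominator is cleared, Property B says that the factors by which a step multiplies the gradient components have a nonnegative weighted mean. This observation replaces all the estimates of Rayleigh quotients in the original proof. It also gives a bound on the gradient norm with the same rate and a constant independent of the dimension.
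\end{abstract}

\section{Introduction}\label{intro}
Let $A\in\mathbb{R}^{n\times n}$ be symmetric positive definite, let $b\in\mathbb{R}^n$, and consider the problem
\begin{equation}\label{quad}
\min_{x\in\mathbb{R}^n} f(x)=\frac12x^{\top}Ax-b^{\top}x .
\end{equation}
With $g_k=\nabla f(x_k)$ and stepsizes $\alpha_k>0$, a gradient method generates the points
\begin{equation}\label{gm}
x_{k+1}=x_k-\alpha_kg_k .
\end{equation}
Write $\lambda_1$ and $\lambda_n$ for the least and greatest eigenvalues of $A$, and put $\kappa=\lambda_n/\lambda_1$.

The steepest descent method decreases $f$ at each step and has the rate $\frac{\kappa-1}{\kappa+1}$; see \cite{akaike}. The stepsizes of Barzilai and Borwein (BB) \cite{bb},
\begin{equation*}
\alpha_k^{BB1}=\frac{g_{k-1}^{\top}g_{k-1}}{g_{k-1}^{\top}Ag_{k-1}},\qquad
\alpha_k^{BB2}=\frac{g_{k-1}^{\top}Ag_{k-1}}{g_{k-1}^{\top}A^2g_{k-1}},
\end{equation*}
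are computed from the previous gradient, and may increase both $f$ and the gradient norm. Raydan \cite{raydan} proved convergence by an induction over the eigencomponents of $g_k$. Friedlander et al.\ \cite{fmmr} extended the result to bounded retards, and Dai and Liao \cite{dailiao} showed that the BB method converges $R$-linearly. Dai \cite{dai} isolated a general sufficient condition for $R$-linear convergence, called Property A, under which N. Huang \cite{huang} later obtained a better rate.

For the BB1 method, Li and Sun \cite{lisun} proved explicit componentwise bounds with the rate $1-1/\kappa$. X. Li and Y. Huang \cite{lihuang} then introduced Property B, recalled in Section~\ref{main}, which admits variable retards, spectral weights and shortened steps. Their main theorem gives componentwise bounds with the rate $\theta=1-\lambda_1/M_1$, where $M_1$ bounds $\alpha_k^{-1}$ from above. These two papers are the closest to this note. Both use an induction on the component, and inside it an argument by minimal counterexample on the iteration. Both separate cases by the sign of $1-\alpha_k\lambda_i$, and estimate this number as a quotient of two sums.

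More recently, Yang and Yuan \cite{yy1} used ergodic theory to show that the worst asymptotic rate of the two BB methods and their weighted variants is exactly $\frac{\kappa-1}{\kappa+1}$. They also gave two compactness proofs of $R$-linear convergence, without explicit rates \cite{yy2,yy3}. In those results the stepsize equals a fixed quotient evaluated at $g_{k-1}$, so they do not cover Property B.

In this note we give a simpler proof of the theorem of Li and Huang. We keep an idea of \cite{lisun,lihuang}: a component either contracts, or was recently dominated by the components below it. The simplification is in how this alternative is obtained and used. We clear the denominator in Property B and separate the factors $1-\alpha_k\lambda_i$ at $-\theta$ rather than at $0$. The alternative then takes one line, and the theorem follows by one forward induction on $k$. No quotient is estimated, no argument by contradiction is needed, and no earlier result is used.

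Section~\ref{main} contains the theorem and its proof. In Section~\ref{disc} we apply the same inequality to the gradient norm and comment on the sharpness of the rate.

\section{Main results}\label{main}
We work in an orthonormal basis of eigenvectors of $A$, so that
\begin{equation*}
A=\mathrm{diag}\{\lambda_1,\dots,\lambda_n\},\qquad 0<\lambda_1\leqslant\dots\leqslant\lambda_n .
\end{equation*}
The components of the gradient then satisfy $g_{k+1}^{(i)}=(1-\alpha_k\lambda_i)g_k^{(i)}$. Fix a weight matrix $W=\mathrm{diag}\{w_1,\dots,w_n\}$ with all $w_i>0$.

\medskip
\noindent\textbf{Property B} \cite{lihuang}\textbf{:} There are an integer $m\geqslant1$ and a number $M_1\geqslant\lambda_1$ such that, at every iteration $k\geqslant0$,\\
(i) $\lambda_1\leqslant\alpha_k^{-1}\leqslant M_1$;\\
(ii) for some integer $v(k)$ with $\max\{k-m+1,0\}\leqslant v(k)\leqslant k$,
\begin{equation}\label{propB}
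\alpha_k\leqslant\frac{g_{v(k)}^{\top}Wg_{v(k)}}{g_{v(k)}^{\top}AWg_{v(k)}} .
\end{equation}

In \cite{lihuang} the weights come from a positive function $\psi$ given by a Laurent series, and the eigenvalues are taken to be distinct. We need neither restriction. Put
\begin{equation*}
\theta=1-\frac{\lambda_1}{M_1},\qquad
\sigma_i=\max\left\{\frac{\lambda_i}{\lambda_1}-1,\ 1-\frac{\lambda_i}{M_1}\right\}.
\end{equation*}
Since $1/M_1\leqslant\alpha_k\leqslant1/\lambda_1$, for all $k$ and $i$ we have
\begin{equation}\label{factors}
1-\alpha_k\lambda_i\leqslant\theta,\qquad |1-\alpha_k\lambda_i|\leqslant\sigma_i .
\end{equation}
The following is Theorem 1 of \cite{lihuang}, stated for arbitrary weights.

\begin{theorem}\label{thm}
Let the method \eqref{gm} be applied to \eqref{quad} with stepsizes having Property B. Then either $g_k=0$ for some $k$, or
\begin{equation}\label{bound}
|g_k^{(i)}|\leqslant C_i\theta^k\qquad\text{for all } k\geqslant0 \text{ and } i=1,\dots,n,
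\end{equation}
where $C_1=|g_0^{(1)}|$ and, with $S_i=\big(\sum_{j<i}w_jC_j^2/w_i\big)^{1/2}$,
\begin{equation}\label{const}
C_i=\max\left\{\max_{0\leqslant l<m}\frac{|g_l^{(i)}|}{\theta^l},\ \frac{\max\{\sigma_i,\sigma_i^m\}}{\theta^m}\,S_i\right\},\qquad i=2,\dots,n.
\end{equation}
\end{theorem}

\begin{proof}
For a given $k$, write $v=v(k)$ and $r_j=1-\alpha_k\lambda_j$, so that $\theta\geqslant r_1\geqslant\dots\geqslant r_n$. Clearing the denominator in \eqref{propB} gives
\begin{equation}\label{mean}
\sum_{j=1}^n r_jw_j\big(g_v^{(j)}\big)^2\geqslant0 .
\end{equation}
If $\theta=0$, all terms of this sum must vanish, which for $k=0$ means that $g_1=0$. So let $\theta>0$.

The bounds \eqref{bound} hold at iteration $0$. Suppose that they hold at iterations $0,\dots,k$, and fix $i$. If $r_i\geqslant-\theta$, then $|g_{k+1}^{(i)}|\leqslant\theta|g_k^{(i)}|\leqslant C_i\theta^{k+1}$.

If $r_i<-\theta$, then \eqref{mean} remains true when $r_j$ is raised to $\theta$ for $j<i$, to $-\theta$ for $j=i$, and to $0$ for $j>i$. Hence
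\begin{equation}\label{dom}
w_i\big(g_v^{(i)}\big)^2\leqslant\sum_{j<i}w_j\big(g_v^{(j)}\big)^2 ,
\end{equation}
and the induction hypothesis gives $|g_v^{(i)}|\leqslant S_i\theta^v$. Now $\sigma_i\geqslant|r_i|>\theta$ and $k+1-v\leqslant m$, so by \eqref{factors}
\begin{equation*}
|g_{k+1}^{(i)}|\leqslant\sigma_i^{k+1-v}S_i\theta^v\leqslant(\sigma_i/\theta)^mS_i\,\theta^{k+1}\leqslant C_i\theta^{k+1}.
\end{equation*}
This completes the induction. \qed
\end{proof}

One point of notation matters when Theorem~\ref{thm} is compared with \cite{lihuang}. The proof there uses \eqref{propB} with $W=\psi(A)^2$, and for this $W$ the constants \eqref{const} are exactly those of \cite{lihuang}. The definition of Property B, however, is printed there with $W=\psi(A)$. Theorem~\ref{thm} covers that reading too, with the same rate and with $\sqrt{\psi}$ in place of $\psi$ in the constants. The next example shows that this replacement cannot be omitted.

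\medskip
\noindent\textbf{Example 1.} Let $A=\mathrm{diag}\{1,3\}$, $\psi(z)=z^3$, $W=\psi(A)$ and $g_0=(9,1)^{\top}$. Take equality in \eqref{propB} with $v(k)=k$, so that Property B holds with $m=1$ and $M_1=3$. By induction, both components stay nonzero and $1<\alpha_k^{-1}<3$, so the method never terminates. Here $\theta=2/3$, $\sigma_2=2$, $\alpha_0=2/3$ and $g_1=(3,-1)^{\top}$. Using the weights $\psi(\lambda_i)^2$ in \eqref{const} would give $C_2=\max\{1,\,3\cdot9/27\}=1$, whereas $|g_1^{(2)}|=1>\theta$.

\medskip
The induction step used only the inequality $C_i\geqslant(\sigma_i/\theta)^mS_i$. Therefore either the constants can be lowered, or condition (ii) can be dropped for the first few steps.

\begin{corollary}\label{cor}
Let condition (i) of Property B hold with $M_1>\lambda_1$, and let $g_k\neq0$ for all $k$.
\begin{enumerate}
\item[(a)] If condition (ii) holds for all $k\geqslant0$, then \eqref{bound} holds with the constants defined recursively by $C_i=\max\{|g_0^{(i)}|,(\sigma_i/\theta)^mS_i\}$, where $S_1=0$.
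\item[(b)] If condition (ii) holds for all $k\geqslant m-1$, then \eqref{bound} holds with the constants \eqref{const}, even when $\max\{\sigma_i,\sigma_i^m\}$ is replaced by $\sigma_i^m$.
\end{enumerate}
When $M_1=\lambda_n$, the rate in both cases is $1-1/\kappa$.
\end{corollary}

\begin{proof}
For (a), the proof of Theorem~\ref{thm} applies unchanged. For (b), start the induction at $k=m-1$. Up to that iteration, \eqref{bound} follows from the definition of $C_i$ if $i\geqslant2$, and from $0\leqslant1-\alpha_k\lambda_1\leqslant\theta$ if $i=1$. \qed
\end{proof}

\begin{remark}
Corollary 1 and Theorem 2 of \cite{lihuang} are contained in part (b). For a constant retard $v(k)=k-d$, take $m=d+1$. For a method that combines several retard rules, take the largest of their values of $m$.
\end{remark}

\begin{remark}
The proof in \cite{lihuang} runs in the opposite direction. Starting from a first violation of \eqref{bound}, it estimates backwards over $m$ iterations to show that \eqref{dom} fails. One estimate of the quotient in \eqref{propB} then gives $|r_i|\leqslant\frac{\lambda_i-\lambda_1}{\lambda_i+\lambda_1}$, a second gives $M_1>\frac{\lambda_1+\lambda_i}{2}$, and the two are combined into $|r_i|<\theta$. The passage from \eqref{mean} to \eqref{dom} makes both intermediate bounds unnecessary.

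That passage is an instance of Markov's inequality. In the manner of Akaike \cite{akaike}, normalize the numbers $w_j(g_v^{(j)})^2$ to a probability distribution. By \eqref{mean}, the nonnegative variable $\theta-r_j$ has mean at most $\theta$. So the indices with $r_j<-\theta$ carry at most half of the mass.
\end{remark}

\section{Some discussions}\label{disc}
We have derived the theorem of Li and Huang from the linear inequality \eqref{mean}. The recursion for $C_i$ has one level for each eigenvalue, so these constants can grow exponentially with $n$. Because \eqref{mean} controls all the large eigenvalues together, the same proof can be run over bands of the spectrum, and this removes the dependence on $n$.

Dividing the spectrum into bands is an idea used by Azmi and Kunisch \cite{ak} for the BB methods in Hilbert space; see also \cite{yy1}. Here it gives an explicit constant, with no loss in the rate, for every method with Property B. Write $\|g\|_W=(g^{\top}Wg)^{1/2}$.

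\begin{proposition}\label{prop}
Let Property B hold with $M_1>\lambda_1$, and put
\begin{equation*}
\sigma=\max\{\kappa-1,\theta\},\quad K=\sqrt3\,\Big(\frac{\sigma}{\theta}\Big)^m,\quad
q=\frac{1+\theta}{1+\theta/2},\quad N=\left\lceil\frac{\log\kappa}{\log q}\right\rceil .
\end{equation*}
Then $\|g_k\|_W\leqslant K^N\theta^k\|g_0\|_W$ at every iteration $k$.
\end{proposition}

\begin{proof}
For integers $s\geqslant0$, let $F_k(s)$ be the sum of $w_j(g_k^{(j)})^2$ over all $j$ with $\lambda_j\leqslant\lambda_1q^s$. Since $F_k(N)=\|g_k\|_W^2$, it suffices to show that
\begin{equation*}
F_k(s)\leqslant K^{2s}\theta^{2k}\|g_0\|_W^2\qquad\text{for all } s\geqslant0 .
\end{equation*}
This holds for $k=0$ because $K\geqslant1$. Suppose that it holds at iterations $0,\dots,k$, fix $s$, and define $v$ and $r_j$ as before.

If $\alpha_k\lambda_1q^s\leqslant1+\theta$, then $|r_j|\leqslant\theta$ for every $j$ counted in $F_k(s)$, so $F_{k+1}(s)\leqslant\theta^2F_k(s)$. Otherwise $s\geqslant1$ and $\alpha_k\lambda_1q^{s-1}>1+\theta/2$, so $r_j<-\theta/2$ whenever $\lambda_j>\lambda_1q^{s-1}$. Then \eqref{mean} gives
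\begin{equation*}
0\leqslant\theta F_v(s-1)-\frac{\theta}{2}\big(\|g_v\|_W^2-F_v(s-1)\big),
\end{equation*}
that is, $\|g_v\|_W^2\leqslant3F_v(s-1)$. As $\sigma\geqslant\theta$ and $\sigma\geqslant\sigma_j$ for all $j$, we obtain
\begin{align*}
F_{k+1}(s)\leqslant\sigma^{2(k+1-v)}\|g_v\|_W^2
&\leqslant3(\sigma/\theta)^{2m}K^{2s-2}\theta^{2k+2}\|g_0\|_W^2\\
&=K^{2s}\theta^{2k+2}\|g_0\|_W^2 ,
\end{align*}
as required. \qed
\end{proof}

For example, let $M_1=\lambda_n$ and $\kappa\geqslant2$. Then $K=\sqrt3\,\kappa^m$ and $q\geqslant6/5$. For $0<\varepsilon<1$, it follows that $\|g_k\|_W\leqslant\varepsilon\|g_0\|_W$ after
\begin{equation*}
O\big(\kappa\log(1/\varepsilon)+m\kappa\log^2\kappa\big)
\end{equation*}
iterations, with an absolute implied constant.

The rate $\theta$ cannot be lowered under Property B alone, either for the components or for the norm. Indeed, if $g_0$ is an eigenvector for $\lambda_1$, the constant stepsize $1/M_1$ has Property B and gives $g_k=\theta^kg_0$. A better rate, such as that of \cite{yy1}, therefore needs more information about the stepsizes. We do not know whether the term $m\kappa\log^2\kappa$ above can be reduced to $m\kappa\log\kappa$.

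\end{document}
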